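# Identification of generic hybrid models from low order data

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured hybrid model composes known white boxes and unknown black boxes along a given graph. For scalar monotone trees with generic white boxes, Fiedler and Schuppert identified the black boxes, up to calibration, from the 5-jet of the input-output function along a transverse data base. The dimension $d$ of that data base is the largest number of inputs of a black box.

We determine how many derivatives are needed. Under their hypotheses, in finite differentiability classes, 3-jets suffice, and 2-jets suffice if every white box has at least three inputs. For $d\ge2$, 1-jets suffice under an explicit rank condition which holds for generic data bases. On a generic data base of dimension $d+1$, function values alone suffice. Examples show that each of the four bounds is sharp.

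Under rank conditions on the data, the results extend to nonmonotone and vector-valued trees. A condition on level sets remains only where one black box feeds another. For arbitrary graphs, feedback included, we identify the inputs of generic white boxes of finite differentiability from jets of a specified order, under a cut condition and two nondegeneracy conditions.

## 1 Introduction

The flowsheet of a chemical plant is usually known, even when some of its units are not understood. Hybrid models use this knowledge by combining known functions, the *white boxes*, with unknown functions, the *black boxes*; see for example [10]. Production data tend to lie near sets of low dimension. The question is whether such data determine the black boxes, and hence the behavior of the plant at other inputs.

Fiedler and Schuppert [2, theorem 1.1] gave a positive answer for trees of scalar monotone boxes with generic white boxes. They require the derivatives of the input-output function up to order five, along a data base whose dimension is the largest number of inputs of a black box. In [2, section 7] they name the high order of these derivatives as an obstacle to applications. They also point to monotonicity, scalar signals, and the absence of feedback as limitations. The present paper addresses these four points.

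Later work has taken other directions. Samadi et al. [9] train tree-structured hybrid models on binary data. Farhoodi et al. [1] characterize functions computed on trees by differential equations. Wiedemer et al. [13] recover unknown functions inside one known outer function, from data on an open set, a rank condition, and one known internal value. Vizuete and Hendrickx [12] treat nonlinear acyclic networks with excitation and measurement at selected nodes. For unknown functions in differential equations see [7]. We know of no earlier reduction of the derivative order in the setting of [2].

Two of our tools come from Hilbert's thirteenth problem. Most smooth functions of $d+1$ variables are not superpositions of equally smooth functions of $d$ variables. Hilbert [4] and Ostrowski [8] obtained statements of this kind by counting Taylor coefficients. In finite differentiability the result is due to Vitushkin [11], and Kolmogorov proved it by metric entropy; see [6]. In [2] this theory appears as an obstacle to stable identification. We apply the same counts to the data base and to the white boxes, and obtain uniqueness.

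We now describe the setting. Let $\Gamma$ be a finite directed graph, and let $p_j$ be the set of predecessors of the vertex $j$. The vertices without predecessors form the set $\ell_0$ of *inputs*, and $n:=|\ell_0|$. The other vertices are divided into black boxes $B\neq\emptyset$ and white boxes $W$. One box $N$ is the *output*. Vertex $j$ carries a signal $x_j\in\mathbb R^{\kappa_j}$, with $\kappa_j=1$ for inputs. Box $j$ has the input vector $x^j=(x_i)_{i\in p_j}\in\mathbb R^{n_j}$ and a function $u_j\in C^\nu(\mathbb R^{n_j},\mathbb R^{\kappa_j})$, where $2\le\nu\le\infty$. For $a\in\mathbb R^n$ the model equations are

$$x_\iota=a_\iota\quad(\iota\in\ell_0),\qquad x_j=u_j(x^j)\quad(j\in B\cup W).\tag{1.1}$$

If $\Gamma$ is acyclic, they define all signals as functions of $a$. We put

$$h:=x_N,\qquad d:=\max_{b\in B}n_b.\tag{1.2}$$

The model is *scalar* if all $\kappa_j=1$. A scalar model is *monotone* if no first partial derivative of a box has a zero. We write $\partial$ for the derivative and $\partial_I$ for the derivative with respect to the inputs in $I\subseteq\ell_0$.

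A *data base* is an embedded $C^\nu$ submanifold $D\subseteq\mathbb R^n$ without boundary. If $\Gamma$ has cycles, a model includes the choice of a $C^\nu$ solution of (1.1) near $D$. Along this solution we require the linear system

$$\xi_\iota=0\quad(\iota\in\ell_0),\qquad \xi_j-\partial u_j(x^j)\,\xi^j=r_j\quad(j\in B\cup W)\tag{1.3}$$

to be uniquely solvable. This is automatic for acyclic graphs. In either case, $\xi_N=\sum_jA_jr_j$ defines the *sensitivities* $A_j(a)$, which are of class $C^{\nu-1}$.

We always compare two models with the same graph, the same signal dimensions, and the same white boxes. Tildes mark the second model. We say that *the $k$-jets agree* if $h-\tilde h$ and all its partial derivatives of order at most $k$ vanish on $D$. As in [2], we put $D_j:=x^j(D)$ and define the *spanned set* of an acyclic model by

$$\bar D:=\{a\in\mathbb R^n;\ x^b(a)\in D_b\text{ for all }b\in B\}.\tag{1.4}$$

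A property of $C^\nu$ maps is *generic* if it holds outside a countable union of sets which are closed in the weak Whitney topology and have empty interior in the strong one; see [5]. It is then residual in both topologies. It is also residual within any strongly open subset, such as the monotone boxes or the embeddings.

Our first theorem concerns *trees*: $\Gamma$ is acyclic, and every vertex except $N$ has exactly one successor. Let $J_j$ be the set of inputs upstream of $j$, with $J_\iota=\{\iota\}$ for inputs. Let $W_*$ be the set of white boxes with a black predecessor, and $B_*$ the set of black boxes with a black successor. We assume

$$n_j>\kappa_j\quad\text{for all }j\in W_*.\tag{1.5}$$

In the scalar case this means that these white boxes have at least two inputs.

Monotonicity is replaced by a condition on the data. We call $a$ a *regular point* if

$$\operatorname{rank}\partial_{J_j}h(a)=\kappa_j\quad\text{for all vertices }j.\tag{1.6}$$

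In the scalar case, (1.6) says that no first partial derivative of $h$ vanishes at $a$. For $a\in D$ we also define

$$\omega_j:T_aD\to\mathbb R^{\kappa_N},\quad X\mapsto\sum_{\iota\in J_j}\partial_\iota h(a)X_\iota,\qquad \rho_j:=\operatorname{rank}\,(\omega_i)_{i\in p_j}.\tag{1.7}$$

These quantities are computed from the 1-jet of $h$. At regular points, $\rho_j$ is the rank of $x^j|_D$; see lemma 2.1.

The signal between two adjacent black boxes can be transformed by any diffeomorphism without changing $h$. To show that this *calibration* is the only ambiguity, we use the level set condition of [2], for these signals only:

$$x_j|_D\text{ and }\tilde x_j|_D\text{ are submersions with connected level sets, for }j\in B_*.\tag{1.8}$$

Finally, let $d_*$ be the maximum of $d$ and the numbers $\kappa_j$, $j\in W_*$. For scalar models, $d_*=d$.

**Theorem 1.1** *Let $\Gamma$ be a tree satisfying (1.5), and let $2\le\nu\le\infty$. For generic white boxes of class $C^\nu$, the following holds for any two models and any data base $D$ in which the regular points of $h$ are dense. Assume one of the following.*

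*(i) $3\le\nu<\infty$, and the 3-jets agree. For each $j\in W_*$, we have $\rho_j\ge1$ on a dense subset of $D$.*

*(ii) $\nu<\infty$, and the 2-jets agree. For each $j\in W_*$, we have $n_j\ge\kappa_j+2$, and $\rho_j\ge1$ on a dense subset of $D$.*

*(iii) The 1-jets agree. For each $j\in W_*$, on a dense subset of $D$, we have $\rho_j>\kappa_j$ and $\operatorname{rank}\omega_i=\kappa_i$ for all $i\in p_j\cup\{j\}$.*

*(iv) $h=\tilde h$ on $D$. The data base is an open subset of $f(\Sigma)$, where $\Sigma$ is a given smooth manifold with $\dim\Sigma>d_*$, and $f:\Sigma\to\mathbb R^n$ is a generic $C^\nu$ embedding. The generic set of embeddings depends on the white boxes, but not on the black boxes.*

*Then $x_j=\tilde x_j$ on $D$, for all vertices $j\notin B_*$.*

*If (1.8) holds as well, then there are $C^\nu$ diffeomorphisms $\sigma_j:x_j(D)\to\tilde x_j(D)$, $j\in B_*$, such that, with $\sigma_j:=\mathrm{id}$ for all other vertices,*

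$$\tilde u_b\big((\sigma_i(x_i))_{i\in p_b}\big)=\sigma_b\big(u_b(x^b)\big)\quad\text{for all }x^b\in D_b,\ b\in B.\tag{1.9}$$

*In that case $h=\tilde h$ on the spanned set $\bar D$.*

For finite $\nu$, case (i) contains the theorem of [2]. Indeed, monotonicity makes every point regular. The data base in [2] is *minimally transverse*: it has dimension $d$, and for each $b\in B$ the map $x^b|_D$ is a submersion and $x_b|_D$ has connected level sets. This gives (1.8), and $\rho_j\ge1$ for $j\in W_*$.

Table 1.1 compares the derivative orders. The middle column lists what the proof in [2] requires, in the worst case. For white boxes with at least six inputs, that proof already works at order two. Section 6 shows that the last column is sharp, and that the dimension in the last row cannot be lowered.

| data base | order in [2] | order here |
|---|---|---|
| minimally transverse | 5 | 3 |
| minimally transverse, all white boxes with at least three inputs | 3 | 2 |
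| minimally transverse, $d\ge2$, with the rank condition of (iii) | 5 | 1 |
| generic of dimension $d+1$, with (1.8) | not treated | 0 |

Table 1.1: Derivative orders for scalar monotone trees, with $\nu<\infty$.

Our second theorem concerns arbitrary graphs. It requires that no black box sees all the variation of the input of a given white box. We call $j\in W$ *$q$-separated* at $a$ if there are $q$ triples $(I,C,P)$ of sets of vertices, with $I\subseteq\ell_0$, which have the following properties. Each set $p_b$, $b\in B$, is contained in one of the sets $P$. In each triple, every directed path from $I$ to $P$ meets $C$, where end points and paths of length zero count, and

$$\sum_{i\in C}\kappa_i<\operatorname{rank}\partial_Ix^j(a).\tag{1.10}$$

For example, $\operatorname{rank}\partial x^j(a)>d$ implies $|B|$-separation, by the triples $(\ell_0,p_b,p_b)$.

**Theorem 1.2** *Let $\Gamma$ be any graph as above, cycles permitted, and let $2\le2q\le\nu<\infty$. For generic white boxes of class $C^\nu$, the following holds for any two models and any data base $D$. Let $j\in W$. Assume that in the first model, on a dense subset of $D$, the box $j$ is $q$-separated, $A_j\ne0$, and $x^j|_D$ has nonzero derivative. If the $2q$-jets agree, then $x^j=\tilde x^j$ on $D$.*

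*If this applies to every white box, and every black box other than $N$ has a white successor, then $u_b=\tilde u_b$ on $D_b$ for all $b\in B$.*

*If $\Gamma$ is acyclic, $\nu>(d+1)(2q-1)$, and $D$ is open in a generically embedded manifold of dimension greater than $d$, then $h=\tilde h$ on $D$ can replace the agreement of jets.*

In section 2 we reduce theorem 1.1 to the identification of white-box inputs. In section 3 we derive relations between the white boxes at their two candidate inputs. Section 4 shows that, generically, these relations force the two inputs to coincide. It also shows that values on a generic data base determine derivatives. We combine these steps in section 5. Section 6 contains the lower bounds and two applications, and section 7 discusses the scope of the results.

## 2 Reduction to the inputs of the white boxes

Throughout this section $\Gamma$ is a tree. The arguments adapt the Frobenius step of [2, section 2] to vector signals.

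**Lemma 2.1** *At a regular point $a$, all $x_j$ and $x^j$ are submersions, and all $A_j$ are injective. For $i\in p_j$, the partial Jacobian $\partial_iu_j$ is injective, and hence $\kappa_i\le\kappa_j$. If $a\in D$, then $x_j|_D$ has the rank of $\omega_j$, and $x^j|_D$ has rank $\rho_j$.*

*If $\partial h(a)=\partial\tilde h(a)$, then $\ker\partial x_j(a)=\ker\partial\tilde x_j(a)$ for all $j$.*

**Proof:** Put $A_\iota:=\partial_\iota h$ for inputs. The signal $x_j$ depends only on the inputs in $J_j$, and these act on $h$ only through $x_j$. Hence

$$\partial_{J_j}h=A_j\,\partial_{J_j}x_j.\tag{2.1}$$

This product factors through $\mathbb R^{\kappa_j}$ and has rank $\kappa_j$. Therefore $A_j$ is injective and $\partial x_j$ is surjective. The sets $J_i$, $i\in p_j$, are disjoint, so $\partial x^j$ is surjective as well. The identity $A_i=A_j\,\partial_iu_j$ shows that $\partial_iu_j$ is injective. The statements on ranks follow from $\omega_i=A_i\,\partial x_i|_{T_aD}$.

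Finally, $\partial h(a)=\partial\tilde h(a)$ makes $a$ regular for both models. By (2.1), both kernels are then determined by $\partial_{J_j}h(a)$. ⊠

**Lemma 2.2** *Let the 1-jets agree. Let $a\in D$ be a regular point at which $x_j|_D$ is a submersion. Then there is a local $C^\nu$ diffeomorphism $\sigma_j$ such that $\tilde x_j$ and $\sigma_j\circ x_j$ have the same 1-jet at all points of $D$ near $a$.*

**Proof:** Near $a$, the maps $x_j|_D$ and $\tilde x_j|_D$ are submersions with the same kernels, by lemma 2.1. Hence $\tilde x_j=\sigma_j\circ x_j$ on $D$ near $a$, for a local $C^\nu$ diffeomorphism $\sigma_j$. The kernels in $\mathbb R^n$ coincide too, so $\partial\tilde x_j=\Lambda\,\partial x_j$ at each of these points, for some matrix $\Lambda$. Since $\partial x_j$ is surjective on the tangent space of $D$, restriction to that space gives $\Lambda=\partial\sigma_j(x_j)$. ⊠

**Lemma 2.3** *Let the 1-jets agree, and let the regular points be dense in $D$. If $x^j=\tilde x^j$ on $D$ for all $j\in W_*$, then all conclusions of theorem 1.1 hold.*

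**Proof:** The predecessors of a white box outside $W_*$ are inputs or white boxes. Induction from the leaves therefore shows that the inputs and outputs of all white boxes agree on $D$. A black box outside $B_*$ either feeds a white box or equals $N$. This proves the first conclusion.

Now assume (1.8), and let $j\in B_*$. The submersions $x_j|_D$ and $\tilde x_j|_D$ have the same kernels at regular points, and hence everywhere, by continuity. Each of the two maps is therefore constant on the connected level sets of the other. Thus $\tilde x_j=\sigma_j\circ x_j$ on $D$, for a bijection $\sigma_j$. Local sections of the two submersions show that $\sigma_j$ and $\sigma_j^{-1}$ are of class $C^\nu$. We now have $\tilde x_j=\sigma_j\circ x_j$ on $D$ for every vertex, which gives (1.9).

For $a\in\bar D$, the identity $\tilde x_j(a)=\sigma_j(x_j(a))$ follows by induction from the leaves. At a white box no calibration occurs. At a black box we use $x^b(a)\in D_b$ and (1.9). The case $j=N$ gives $\tilde h(a)=h(a)$. ⊠

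## 3 Elimination of the black boxes

We first choose combinations of $k$-th derivatives of $h$ in which no $k$-th derivative of a black box appears. Lemmas 3.1–3.3 assume $2\le k\le\nu<\infty$. At the end of the section we derive a different relation from first order data.

A symmetric $k$-tensor $T$ on $\mathbb R^n$ is a linear combination of commutative products $X_1\cdots X_k$ of vectors. The derivative $\partial^kh$ acts on it linearly, with value $\partial^kh[T]$. A linear map $M$ acts by $M_*(X_1\cdots X_k)=(MX_1)\cdots(MX_k)$. The symmetric algebra is a polynomial ring, so a product of nonzero vectors is nonzero. We call $T$ *invisible* at $a$ if

$$(\partial x^b(a))_*T=(\partial\tilde x^b(a))_*T=0\quad\text{for all }b\in B.\tag{3.1}$$

**Lemma 3.1** *Let the $k$-jets agree. Let $a(t)$ be a $C^\nu$ curve in $D$, and let $T(t)$ be a $C^{\nu-1}$ family of symmetric $k$-tensors, invisible at $a(t)$. Then*

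$$\sum_{l\in W}\Big(A_l\,\partial^ku_l(x^l)\big[(\partial x^l)_*T\big]-\tilde A_l\,\partial^ku_l(\tilde x^l)\big[(\partial\tilde x^l)_*T\big]\Big),\tag{3.2}$$

*evaluated at $a(t)$, is a $C^{\nu-k+1}$ function of $t$.*

**Proof:** We differentiate (1.1) $k$ times and apply the result to $T$. This gives $\partial^kx_\iota[T]=0$ for inputs and, for boxes,

$$\partial^kx_l[T]-\partial u_l(x^l)\,\partial^kx^l[T]=\partial^ku_l(x^l)\big[(\partial x^l)_*T\big]+R_l.$$

Here $R_l$ is a polynomial in $T$ and in derivatives of $u_l$ and $x^l$ of order at most $k-1$. It is therefore of class $C^{\nu-k+1}$ in $t$. By (1.3),

$$\partial^kh[T]=\sum_{l\in B\cup W}A_l\Big(\partial^ku_l(x^l)\big[(\partial x^l)_*T\big]+R_l\Big).$$

We subtract the same formula for $\tilde h$. The left sides cancel, and the $k$-th derivatives of the black boxes drop out by (3.1). Hence (3.2) equals $\sum_l(\tilde A_l\tilde R_l-A_lR_l)$, which is of class $C^{\nu-k+1}$. ⊠

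The individual terms of (3.2) are only of class $C^{\nu-k}$, in general. Section 4 will exploit this gain of one derivative.

We next construct invisible tensors which survive at a given white box. In the scalar case they correspond to leading terms of the invariants in [2, section 3].

**Lemma 3.2** *Let $\Gamma$ be a tree, let the 1-jets agree, and let $a(t)$ be a $C^\nu$ curve in $D$ with $a(0)$ regular. Let $j\in W$. Assume that $k=3$ and $n_j>\kappa_j$, or that $k=2$ and $n_j\ge\kappa_j+2$. Then near $t=0$ there is a $C^{\nu-1}$ family of invisible $k$-tensors with $(\partial x^j)_*T(0)\ne0$.*

**Proof:** We view $\mathbb R^{J}$ as a coordinate subspace of $\mathbb R^n$. By lemma 2.1, the spaces

$$K(t):=\mathbb R^{J_j}\cap\ker\partial x_j(a(t))$$

form a $C^{\nu-1}$ bundle, which is the same for both models. Moreover $\partial x^j$ maps $K(t)$ onto $\ker\partial u_j$, a space of dimension $n_j-\kappa_j$.

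There are two kinds of black boxes $b$. If $b$ is upstream of $j$, then $x^b$ and $\tilde x^b$ depend only on the inputs in one set $J_i$, $i\in p_j$. Otherwise the inputs in $J_j$ reach $b$ only through $j$, if at all. Then $\partial x^b$ and $\partial\tilde x^b$ vanish on $K(t)$.

Let $k=3$. Since $\kappa_i\le\kappa_j<n_j$ for $i\in p_j$, there are two different predecessors $i_1,i_2$. We choose constant vectors $X_s\in\mathbb R^{J_{i_s}}$, $s=1,2$, and a $C^{\nu-1}$ section $Y$ of $K$, all with nonzero image under $\partial x^j(a(0))$. We put

$$T:=X_1X_2Y.\tag{3.3}$$

A black box of the first kind annihilates $X_1$ or $X_2$. One of the second kind annihilates $Y$. This proves the claim for $k=3$.

Let $k=2$. We choose sections $X,Y$ of $K$ whose images under $\partial x^j(a(0))$ are independent, and $i\in p_j$ with $\partial x_iX\ne0$ at $t=0$. We split $X=X'+X''$, with $X'\in\mathbb R^{J_i}$ and $X''\in\mathbb R^{J_j\setminus J_i}$, and likewise $Y$. We put

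$$T:=X'Y-Y'X=X'Y''-Y'X''.\tag{3.4}$$

The second expression is annihilated by black boxes of the first kind, and the first expression by those of the second kind.

Since $\partial_iu_j$ is injective, a vector in $\ker\partial u_j$ is determined by its components outside block $i$. The images of $X''$ and $Y''$ under $\partial x^j(a(0))$ are therefore independent. They lie outside block $i$, whereas the images of $X'$ and $Y'$ lie in block $i$. As the image of $X'$ is nonzero, we obtain $(\partial x^j)_*T(0)\ne0$. ⊠

**Lemma 3.3** *Let $\Gamma$ be any graph, and let $j\in W$ be $q$-separated at the point $a(0)$ of a $C^\nu$ curve in $D$. Then there are open intervals, arbitrarily close to $t=0$, which carry a $C^{\nu-1}$ family of invisible $2q$-tensors with $(\partial x^j)_*T\ne0$.*

**Proof:** Fix a triple $(I,C,P)$, and put $x_P:=(x_i)_{i\in P}$ and $c:=\sum_{i\in C}\kappa_i$. In both models,

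$$\operatorname{rank}\partial_Ix_P\le c.\tag{3.5}$$

This is the cut bound for structured linear systems [14], [3]. We recall its proof. For $X\in\mathbb R^I$ and $s$ near $1$, solve $\xi_\iota=X_\iota$, $\xi_l=s\,\partial u_l\,\xi^l$. Let $R$ consist of the vertices outside $C$ which cannot be reached from $I$ by a path avoiding $C$. Then $R\cup C$ contains $P$ and all predecessors of $R$, and $R\cap I=\emptyset$.

If $\xi_C=0$, then $\xi_R$ therefore solves a square homogeneous system. Its determinant is a polynomial in $s$ with value $1$ at $s=0$. For $s\ne1$ close to $1$, it follows that $\xi_C=0$ implies $\xi_P=0$. Hence $X\mapsto\xi_P$ has rank at most $c$. The limit $s\to1$ gives (3.5).

Condition (1.10) persists near $t=0$. On an open dense set of parameters, the $2q$ matrices $\partial_Ix_P$ and $\partial_I\tilde x_P$ all have locally constant rank. There their kernels are $C^{\nu-1}$ bundles. By (3.5) and (1.10), none of these kernels is contained in $\ker\partial_Ix^j$. We choose a local section of each with nonzero image under $\partial x^j$, and let $T$ be the product of the $2q$ sections. ⊠

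For first order data we use the following notion. Let $\psi=u_j$ be a white box and $m:=\kappa_j+1$. A *first order symmetry* of $\psi$ at $z^0$ consists of three $C^\nu$ germs: a blockwise map $\sigma(z)=(\sigma_i(z_i))_{i\in p_j}$ at $z^0$, a map $\tau$ of $\mathbb R^{\kappa_j}$ at $\psi(\sigma(z^0))$, and an $m$-dimensional submanifold $M$ through $z^0$. We require that

$$g:=\psi-\tau\circ\psi\circ\sigma\quad\text{satisfies}\quad g=0\text{ and }\partial g=0\text{ on }M.\tag{3.6}$$

**Lemma 3.4** *Let $\Gamma$ be a tree, $2\le\nu\le\infty$, and let the 1-jets agree. Let $a\in D$ be a regular point at which the rank conditions of theorem 1.1(iii) hold for $j\in W_*$. Then $u_j$ has a first order symmetry at $x^j(a)$ with $\sigma(x^j(a))=\tilde x^j(a)$.*

**Proof:** Lemma 2.2 provides $\sigma_i$ for $i\in p_j\cup\{j\}$. We put $\tau:=\sigma_j^{-1}$. Along $D$ near $a$, the maps $\sigma\circ x^j$ and $\tilde x^j$ have the same 1-jets. Hence $g\circ x^j$ has the same 1-jets as $x_j-\tau\circ\tilde x_j$, and these vanish.

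Since $x^j$ is a submersion of $\mathbb R^n$, both $g$ and $\partial g$ vanish on the image of that part of $D$. Since $\rho_j\ge m$, the image contains an $m$-dimensional $C^\nu$ submanifold through $x^j(a)$. ⊠

## 4 Genericity

The three lemmas of this section have a common plan. We cover the exceptional maps by countably many weakly closed sets $F$. We then assume that some $F$ has an interior point in the strong topology, and reach a contradiction by perturbations with fixed compact support.

A *cell* is a product of nondegenerate compact intervals with rational end points. For integers $s,L\ge1$, let $\mathcal B_L^s$ be the set of $C^{s-1}$ functions on $\mathbb R^w$, supported in $[-L,L]^w$, whose derivatives of order at most $s-1$ are bounded by $L$ and $L$-Lipschitz. The number $w$ will be clear from the context, and vector functions are treated by components. By the Arzelà–Ascoli theorem, $\mathcal B_L^s$ is compact in $C^{s-1}$. Every $C^s$ germ has a representative in some $\mathcal B_L^s$.

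We use two entropy estimates from [6]. Both hold for small $\varepsilon>0$ and refer to the supremum norm $\|\cdot\|$.

**(E1)** The set $\mathcal B_L^s$ can be covered by $\exp(O(\varepsilon^{-w/s}))$ sets of diameter at most $\varepsilon$.

**(E2)** Let $Q\subset\mathbb R^m$ be a cell, $\nu<\infty$, and $\theta>0$. Let $\Phi_\theta$ be the set of smooth functions with support in the interior of $Q$ and $C^\nu$ norm at most $\theta$. Then $\Phi_\theta$ contains at least $\exp(c\,\varepsilon^{-m/\nu})$ functions at mutual distance greater than $\varepsilon$, for some $c>0$.

For (E2), place about $\delta^{-m}$ disjoint bumps of width $\delta$ in $Q$, with heights a small multiple of $\theta\delta^\nu$, and form all partial sums.

**Lemma 4.1** *Let $2\le k\le\nu<\infty$ and $\mu:=\nu-k+1$. Generic white boxes have the following property. For $l\in W$, let $z_l,\tilde z_l$ be curves in $\mathbb R^{n_l}$. Let $S_l,\tilde S_l$ be curves of linear functionals on the symmetric $k$-linear maps from $\mathbb R^{n_l}$ to $\mathbb R^{\kappa_l}$. Suppose that all these curves, and also the function*

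$$c(t):=\sum_{l\in W}\Big(S_l(t)\,\partial^ku_l(z_l(t))-\tilde S_l(t)\,\partial^ku_l(\tilde z_l(t))\Big),\tag{4.1}$$

*are of class $C^\mu$ near $t=0$. If $S_j(0)\ne0$ and $\dot z_j(0)\ne0$, then $z_j(0)=\tilde z_j(0)$.*

**Proof:** Suppose that $z_j(0)\ne\tilde z_j(0)$. The maps $\xi^k\otimes e$, with a linear form $\xi$ and a coordinate vector $e$, span the symmetric $k$-linear maps. For some $e$, the polynomial $\xi\mapsto S_j(0)(\xi^k\otimes e)$ is therefore nonzero. We choose a rational $\xi$ outside its zero set, with $\xi\cdot\dot z_j(0)\ne0$, and take $\xi\cdot z_j$ as the new curve parameter. This preserves the class $C^\mu$.

After localization, all curves and $c$ lie in some $\mathcal B_L^\mu$, and (4.1) holds on a one-dimensional cell $Q$. Moreover, for $t\in Q$,

$$\xi\cdot z_j(t)=t,\qquad |S_j(t)(\xi^k\otimes e)|\ge1/L,\qquad z_j(t)\in U,\qquad\tilde z_j(t)\in\tilde U,\tag{4.2}$$

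with disjoint cells $U,\tilde U$. Fix one of the countably many choices of $j,\xi,e,Q,U,\tilde U,L$. Let $F$ be the set of white boxes for which such curves and such a function $c$ exist. By compactness of $\mathcal B_L^\mu$, the set $F$ is weakly closed.

Suppose that $F$ has an interior point $(u_l^0)_{l\in W}$. By density we may take all $u_l^0$ of class $C^\infty$. Let $\chi$ be a smooth function of compact support, equal to $1$ near $U$ and to $0$ near $\tilde U$. We change only box $j$, to

$$u_j(z)=u_j^0(z)+\theta\lambda^{-\nu}\chi(z)\cos(\lambda\,\xi\cdot z-k\pi/2)\,e.$$

For a fixed small $\theta>0$, the resulting white boxes lie in $F$ for all $\lambda\ge1$. With their associated curves, which depend on $\lambda$, equation (4.1) on $Q$ becomes

$$\theta\lambda^{1-\mu}\cos(\lambda t)=\frac{c-\sum_l\big(S_l\,\partial^ku_l^0(z_l)-\tilde S_l\,\partial^ku_l^0(\tilde z_l)\big)}{S_j(\xi^k\otimes e)}.$$

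On the right, the derivative of order $\mu-1$ has a Lipschitz constant independent of $\lambda$. On the left, that constant equals $\theta\lambda$ for large $\lambda$. This contradiction proves the lemma. ⊠

**Corollary 4.2** *For generic white boxes, the following holds in the situation of lemma 3.1. If $A_j$, $(\partial x^j)_*T$, and $\frac{d}{dt}x^j(a(t))$ are nonzero at some $t$, for some $j\in W$, then $x^j(a(t))=\tilde x^j(a(t))$.*

**Proof:** We apply lemma 4.1 to a component of (3.2) in which the row of $A_j$ is nonzero. ⊠

**Lemma 4.3** *Let $2\le\nu\le\infty$, and let $j\in W$ satisfy $\kappa_i\le\kappa_j<n_j$ for all $i\in p_j$. For generic $\psi=u_j$, every first order symmetry at any point $z^0$ satisfies $\sigma(z^0)=z^0$.*

**Proof:** Recall that $m=\kappa_j+1$. If $\nu<\infty$, put $s:=\nu$. If $\nu=\infty$, put $s:=r+1$, where $r\ge2$ depends only on the dimensions and is chosen below.

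Consider a symmetry with $\sigma(z^0)\ne z^0$. We split the coordinates as $z=(t,y)$, $t\in\mathbb R^m$, so that $M$ is locally a graph $Z(t)=(t,\gamma(t))$. After localization there are disjoint cells $U,\tilde U$, a cell $Q\subset\mathbb R^m$, and an integer $L$ with

$$\sigma_i,\tau,\gamma\in\mathcal B_L^s,\qquad Z(Q)\subseteq U,\qquad\sigma(U)\subseteq\tilde U,\qquad g=\partial g=0\text{ on }Z(Q).\tag{4.3}$$

Fix the splitting, the cells, and $L$. Let $F$ be the set of those $\psi$ for which (4.3) has a solution. Since $\mathcal B_L^s$ is compact in $C^1$, the set $F$ is weakly closed.

Suppose that $\psi^0$ is an interior point of $F$. Take $\chi$ as in the proof of lemma 4.1, and let $e$ be the first coordinate vector. For small scalar $\varphi$ we have $\psi^0+\chi\varphi e\in F$. The associated function $g$ is

$$g=\psi^0+\varphi e-\tau\circ\psi^0\circ\sigma\quad\text{near }U.\tag{4.4}$$

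First let $\nu<\infty$. We use $\varphi=\varphi(t)\in\Phi_\theta$, with $\theta$ small, and select a solution of (4.3) for each $\varphi$. Consider two such functions $\varphi,\hat\varphi$, and mark the objects associated with $\hat\varphi$ by hats. Since $\nu\ge2$, the derivative $\partial\hat g$ is Lipschitz on the convex set $U$, uniformly in $\hat\varphi$. Taylor expansion at $\hat Z(t)$ gives

$$|\hat g(Z(t))|\le C\|\gamma-\hat\gamma\|^2\quad\text{for }t\in Q.$$

On the other hand $g(Z(t))=0$. Subtracting the two versions of (4.4) at $Z(t)$, we obtain

$$\|\varphi-\hat\varphi\|\le C\Big(\sum_i\|\sigma_i-\hat\sigma_i\|+\|\tau-\hat\tau\|+\|\gamma-\hat\gamma\|^2\Big).\tag{4.5}$$

The maps $\sigma_i$ and $\tau$ have at most $m-1$ arguments. We apply (E1) to them with accuracy $\varepsilon$, and to $\gamma$ with accuracy $\sqrt\varepsilon$. By (4.5), this covers $\Phi_\theta$ by

$$\exp\Big(O\big(\varepsilon^{-(m-1)/\nu}+\varepsilon^{-m/(2\nu)}\big)\Big)$$

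sets of diameter $O(\varepsilon)$. This contradicts (E2).

Now let $\nu=\infty$. We let $\varphi$ range over a neighborhood of zero in the space $\mathcal P$ of polynomials in $z$ of degree at most $r$. Let $t_0$ be the center of $Q$, and expand the first component of $g$ to order $r$ in the coordinates $(t-t_0,\,y-\gamma(t))$. By (4.3), all terms of degree zero or one in $y-\gamma(t)$ are absent. This leaves

$$\dim\mathcal P-\binom{r+m}{m}-(n_j-m)\binom{r-1+m}{m}$$

coefficients. The $r$-jet of $\gamma$ at $t_0$ has $(n_j-m)\binom{r+m}{m}$ coefficients. The $r$-jets of the $\sigma_i$ and of $\tau$, at their respective arguments, have $O(r^{m-1})$ coefficients.

By (4.4), the $r$-jet of $\varphi$ at $Z(t_0)$, and hence $\varphi$ itself, is a fixed smooth function of all these coefficients. Their total number is

$$\dim\mathcal P-\binom{r+m}{m}+O(r^{m-1}).$$

We choose $r$ so large that this is less than $\dim\mathcal P$. The image of the smooth function then has measure zero and cannot contain a neighborhood of zero. This proves the lemma. ⊠

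We turn to generic data bases. Fix a countable family $\mathcal A$ of real $C^1$ functions on Euclidean spaces. An *expression of width $w$ and class $C^s$* is a function on $\mathbb R^n$ built from the coordinates by finitely many substitutions. Each substitution is made into a member of $\mathcal A$ or into an arbitrary $C^s$ function of at most $w$ variables. We call the latter functions *free*. The pattern of substitutions, with the free functions left unspecified, is the *shape* of the expression. There are countably many shapes.

**Lemma 4.4** *Let $\Sigma$ be a smooth manifold of dimension $m>w$. Assume either $\nu<\infty$, $1\le s<\infty$, and $w/s<m/\nu$, or else $\nu=s=\infty$ and $\mathcal A\subset C^\infty$. Then generic $f\in C^\nu(\Sigma,\mathbb R^n)$ has the following property. If $G$ is an expression of width $w$ and class $C^s$, and $G\circ f=0$ on an open set, then $(\partial G)\circ f=0$ on that set.*

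**Proof:** Suppose that $G$ violates the claim and contains $\beta$ free functions. If $\nu=\infty$, we choose $r\ge1$ with

$$1+\beta\binom{r+w}{w}<\binom{r+m}{m}\tag{4.6}$$

and replace $s$ by $r+1$. After localization, the free functions lie in some $\mathcal B_L^s$. Moreover there are a cell $Q$ in a chart of a fixed countable atlas, a cell $U\supseteq f(Q)$, and a signed coordinate vector $e$, such that

$$G\circ f=0\text{ on }Q,\qquad G(a+\eta e)-G(a)\ge\eta/L\quad\text{for }\eta\ge0,\ a,\,a+\eta e\in U.\tag{4.7}$$

Fix the shape and $Q,U,e,L$. Let $F$ be the set of those $f$ with $f(Q)\subseteq U$ which admit such a $G$. In the supremum norm, $G|_U$ depends Lipschitz continuously on its free functions in $\mathcal B_L^s$. In particular $F$ is weakly closed, by compactness. Suppose that $f^0$ is an interior point.

If $\nu<\infty$, consider $f=f^0+\varphi e$ and $\hat f=f^0+\hat\varphi e$, with $\varphi,\hat\varphi\in\Phi_\theta$ and $\theta$ small. Both maps lie in $F$, with selected expressions $G,\hat G$. On $Q$, (4.7) gives

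$$|\varphi-\hat\varphi|\le L\,|G\circ\hat f-G\circ f|=L\,|(G-\hat G)\circ\hat f|.$$

By (E1), applied to the free functions, $\Phi_\theta$ is covered by $\exp(O(\varepsilon^{-w/s}))$ sets of diameter $O(\varepsilon)$. Since $w/s<m/\nu$, this contradicts (E2).

If $\nu=\infty$, let $\varphi$ be any small polynomial of degree at most $r$ in the chart, cut off outside a neighborhood of $Q$. We differentiate $G(f^0+\varphi e)=0$ implicitly at the center $t_0$ of $Q$. This is possible because $\partial G\cdot e\ge1/L$. It expresses the polynomial $\varphi$ as a fixed smooth function of $\varphi(t_0)$ and of the $r$-jets of the free functions at their arguments. This function is defined on the open set where $\partial G\cdot e\ne0$. By (4.6), its image has measure zero, which is again a contradiction. ⊠

**Corollary 4.5** *Let $\Gamma$ be acyclic, with arbitrary fixed white boxes of class $C^\nu$. Let $\dim\Sigma>d$, $k\ge1$, and $(d+1)(k-1)<\nu\le\infty$. For a generic $C^\nu$ embedding $f$, any two models with $h=\tilde h$ on an open subset $D$ of $f(\Sigma)$ have the same $k$-jets on $D$.*

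**Proof:** Our assumptions imply $k\le\nu$. Let $\mathcal A$ consist of addition, subtraction, multiplication, the constants $0$ and $1$, and the components of the white boxes with their derivatives of order less than $k$. For $|\alpha|<k$, each component of $\partial^\alpha(h-\tilde h)$ is an expression of width $d$ and class $C^s$, where $s=\nu-k+1$. For finite $\nu$,

$$s\dim\Sigma\ge(d+1)(\nu-k+1)>d\nu.$$

Thus lemma 4.4 applies, and the claim follows by induction on $|\alpha|$. ⊠

## 5 Proofs of theorems 1.1 and 1.2

**Proof of theorem 1.1:** We may assume $\kappa_i\le\kappa_j$ whenever $i\in p_j$, because otherwise there are no regular points. We choose the white boxes so that lemma 4.3 holds for all $j\in W_*$. If $\nu<\infty$, we also require lemma 4.1 for $2\le k\le\nu$. This generic set depends neither on the black boxes nor on $D$.

In cases (i)–(iii), lemma 2.3 reduces the theorem to the equality $x^j=\tilde x^j$ on $D$, for $j\in W_*$. The regular points form an open dense subset of $D$. By continuity, it suffices to prove the equality at each regular point $a$ where the respective rank condition holds.

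In cases (i) and (ii), $\rho_j\ge1$ provides a curve in $D$ through $a$ along which $x^j$ has nonzero velocity. Lemma 3.2 provides invisible tensors of order three and two, respectively. By lemma 2.1 we have $A_j\ne0$. Corollary 4.2 now gives $x^j(a)=\tilde x^j(a)$.

In case (iii), lemma 3.4 provides a first order symmetry which takes $x^j(a)$ to $\tilde x^j(a)$. By lemma 4.3, the two points coincide.

We reduce case (iv) to case (iii). We choose $f$ as in corollary 4.5 with $k=1$, and as in lemma 4.4 with the same family $\mathcal A$, with $w=d_*$ and $s=\nu$. Then the 1-jets agree.

To verify the rank conditions, fix $j\in W_*$. Let $y$ be one of the signals $x_i$, $i\in p_j\cup\{j\}$, or a vector of $\kappa_j+1$ components of $x^j$. Then $y$ has at most $d_*+1$ components, and it is a submersion of $\mathbb R^n$ at regular points. We claim that $y|_D$ is a submersion on an open dense subset of $D$.

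Otherwise $y|_D$ has constant deficient rank on some nonempty open set of regular points. By the rank theorem, one component $y_1$ equals $v(y')$ on a smaller open subset of $D$. Here $v$ is of class $C^\nu$, and $y'$ consists of at most $d_*$ other components. Thus $G:=y_1-v(y')$ is an expression of width $d_*$ which vanishes on that subset. But $\partial G\ne0$ there, because $y$ is a submersion of $\mathbb R^n$. This contradicts lemma 4.4 and proves the claim.

We intersect these finitely many open dense sets. By lemma 2.1, the rank conditions of (iii) hold at the regular points of the intersection. ⊠

The rank conditions of (iii) are generic for any given scalar monotone model, as soon as $\dim\Sigma\ge2$. At a fixed point of $\Sigma$ they require $\partial x_i\,\partial f\ne0$ and $\operatorname{rank}(\partial x^j\,\partial f)\ge2$. These are open dense conditions on $f$, and it suffices to impose them on a countable dense subset of $\Sigma$.

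**Proof of theorem 1.2:** We choose the white boxes as in lemma 4.1, with $k=2q$. Suppose that $x^j\ne\tilde x^j$ somewhere on $D$. By density, this also happens at a point $a(0)$ where the three assumptions on $j$ hold. We choose a short curve $a(t)$ in $D$ along which $x^j-\tilde x^j$, $A_j$, and the velocity of $x^j$ are all nonzero. Lemma 3.3 provides invisible $2q$-tensors on a subinterval. There corollary 4.2 gives $x^j=\tilde x^j$, a contradiction.

If the inputs of all white boxes agree on $D$, then so do their outputs. Under the additional assumption, every other signal is a global input, an input of a white box, or $h$. Hence all signals agree on $D$, and $u_b=\tilde u_b$ on $D_b$. The last assertion follows from corollary 4.5 with $k=2q$. ⊠

## 6 Sharpness and applications

The following lower bounds hold for *every* monotone white box. They cannot be removed by a genericity assumption on the white boxes.

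**Proposition 6.1** *Let $2\le\nu\le\infty$, $n\ge2$, and let $\psi\in C^\nu(\mathbb R^n,\mathbb R)$ be a monotone white box in the tree*

$$h(a)=v\big(\psi(u_1(a_1),\dots,u_n(a_n))\big).\tag{6.1}$$

*There are two monotone models and a minimally transverse segment $D$ such that the 1-jets agree, but the inputs of $\psi$ differ on $D$. For $n=2$, the 2-jets can be made to agree.*

**Proof:** In the first model we let all black boxes be identities. Let $D$ be a short segment $a(t)=a(0)+tc$, with all $c_i\ne0$, along which $y(t):=\psi(a(t))$ has nonzero derivative. We write $\psi_i$ for partial derivatives and solve

$$\dot z_i=\lambda\,c_i\,\psi_i(a)/\psi_i(z),\qquad z(0)\ne a(0),\tag{6.2}$$

at first with $\lambda\equiv1$. The relations $\sigma_i(a_i(t))=z_i(t)$ and $\sigma_0(y(t))=\psi(z(t))$ define local $C^\nu$ diffeomorphisms, with

$$\sigma_i'=\lambda\,\psi_i(a)/\psi_i(z),\qquad\sigma_0'=\lambda.$$

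Hence $g:=\psi\circ(\sigma_1,\dots,\sigma_n)-\sigma_0\circ\psi$ and $\partial g$ vanish on $D$. After shortening $D$, we extend all these maps to diffeomorphisms of $\mathbb R$. The second model is $\tilde u_i:=\sigma_i$, $\tilde v:=\sigma_0^{-1}$.

For $n=2$, put $H:=\psi_{12}/(\psi_1\psi_2)$, and couple (6.2) with

$$\dot\lambda=\dot y\,\big(\lambda^2H(z)-\lambda H(a)\big),\qquad\lambda(0)=1.\tag{6.3}$$

Peano's theorem provides a solution. It is of class $C^{\nu-1}$, and (6.2) then shows $z\in C^\nu$. As before, $g=\partial g=0$ on $D$. In addition $\sigma_0''=\dot\lambda/\dot y$, so that

$$g_{12}=\psi_1(a)\psi_2(a)\big(\lambda^2H(z)-\sigma_0''-\lambda H(a)\big)=0\quad\text{on }D.$$

Differentiation of $\partial g(a(t))=0$ gives $g_{11}c_1=g_{22}c_2=0$. Hence the 2-jet of $g$ vanishes on $D$, and the 2-jets of the models agree. ⊠

**Proposition 6.2** *Let $d\ge1$, and let $\psi$ be a monotone white box in a monotone model*

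$$h(a)=v\big(\psi(u_1(a_1),u_2(a_2)),a_3,\dots,a_{d+1}\big).$$

*Each point of a minimally transverse data base has a neighborhood in that data base on which the values of $h$ do not determine $u_1$, even among monotone models.*

**Proof:** The input vector $x^N$ of $v$ is a local diffeomorphism on $D$. We replace $u_1$ by $u_1+\varepsilon$. For small $\varepsilon\ne0$, the new input vector $\tilde x^N|_D$ is still a local diffeomorphism at the given point. The germ $\tilde v:=h\circ(\tilde x^N|_D)^{-1}$ has nonzero partial derivatives and extends to a monotone $C^\nu$ function. Then $\tilde h=h$ on $D$ near the point. ⊠

Proposition 6.1 shows that the orders three and two in cases (i) and (ii) are optimal. Proposition 6.2 shows that the order one in case (iii), and the dimension $d+1$ in case (iv), are optimal for scalar trees.

As a first application, consider the polymerization model of [2, section 6],

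$$h=w\Big(\psi_3\big(\psi_2(u_4(a_4),u_5(a_5)),\ \psi_1(u_1(a_1),u_2(a_2),u_3(a_3))\big)\Big).$$

It is treated there with eight second order invariants along a curve. The genericity lemma of [2] requires eleven invariants for five inputs, and so does not cover data of that order.

Our results do cover them. Let the three white boxes be generic, with $2\le\nu<\infty$. Assume that all $h_\iota:=\partial_\iota h$ are nonzero on the curve $D$, and that every input has nonzero velocity along it. With the coordinate vectors $e_\iota$, consider the tensors

$$e_1\,(h_3e_2-h_2e_3)\qquad\text{and}\qquad e_4\,(h_1e_5-h_5e_1).$$

Each coordinate vanishes on one of the two factors, and the second factors lie in $\ker\partial h$. Both tensors are therefore invisible. They have nonzero images at $\psi_1$ and $\psi_2$, respectively. By corollary 4.2 and lemma 2.3, the 2-jet along $D$ determines all six black boxes on their input sets. By theorem 1.1(iv), so do the values of $h$ on a generic surface in $\mathbb R^5$, provided all $h_\iota$ are nonzero on a dense part of it.

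As a second application, consider a reactor with an unknown recycle,

$$y=\psi\big(u_1(a_1),u_2(a_2),u_3(y)\big),\qquad h=v(y).$$

Assume that $u_1'$, $u_2'$, $v'$, and $1-u_3'\,\partial_3\psi$ are nonzero along a curve $D$. The input vector of $\psi$ has rank two, and its sensitivity $v'/(1-u_3'\,\partial_3\psi)$ is nonzero. The white box is 3-separated: take $I=\ell_0$, and let $C=P$ consist of the vertex carrying $a_1$, $a_2$, or $y$. For generic $\psi$ of class $C^\nu$, $6\le\nu<\infty$, theorem 1.2 identifies all four black boxes on their input sets from the 6-jet along $D$.

## 7 Summary and discussion

For scalar monotone trees with generic white boxes of finite differentiability, the optimal derivative order on minimally transverse data bases is three. It drops to two without binary white boxes, and to one under the rank condition of theorem 1.1(iii). One more dimension of a generic data base replaces all derivatives. These bounds are sharp over the class of scalar trees, although a particular tree may need less. We make no claim of optimality for the order $2q$ in theorem 1.2.

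The cases differ in how they use genericity. Cases (i) and (ii), and theorem 1.2, are proved for finite $\nu$ only. They rely on the fact that a generic $C^\nu$ function has no additional smoothness, and they give no test for a prescribed analytic white box. Cases (iii) and (iv) also hold in $C^\infty$. Corollary 4.5 makes no genericity assumption on the white boxes at all. For smooth acyclic models, any uniqueness criterion in terms of jets, such as injectivity of the invariants in [2], therefore applies to values on a generic data base of dimension $d+1$.

Monotonicity is not needed when the regular points are dense. This does not conflict with the multiple solutions reported in [2, section 7], which concern only two of the equations imposed by the data.

For vector-valued trees, regular points exist only if the signal dimensions do not decrease towards the output. Other trees can be treated by theorem 1.2. A white box $j$ in a tree is 3-separated wherever $\operatorname{rank}\partial x^j>\kappa_j$ and two predecessors $i_1,i_2$ have nonzero derivative. The required pairs $(I,C)$ are $(J_{i_1},\emptyset)$, $(J_{i_2},\emptyset)$, and $(J_j,\{j\})$.

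Our results concern uniqueness from exact data. They provide neither a reconstruction algorithm nor a stability estimate. Since case (iv) uses function values only, it is a natural setting in which to seek such an estimate for noisy point measurements.
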